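# Privacy Limits and Optimal Defense for Federated Learning with Non-i.i.d. Data and Curious Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every client in federated learning (FL) sees a model shaped by the data of the other clients. Xiong, Cai, Takabi and Li proposed to limit this leakage by sending each client its own noisy copy of the model. We determine how accurate any defense against curious clients can be. A trusted server trains and keeps a $d$-dimensional model with $K$ non-i.i.d. clients, whose losses are strongly convex and whose uplinks are limited. The joint view of any $t$ clients must be $(\epsilon,\delta)$-differentially private for every other client. Let $\nu=\sqrt d/(K\epsilon)$ be the error rate of central differential privacy. Up to logarithmic factors, the minimax error is $\min\{1,\nu\sqrt{t/K}\}$ for quadratic losses and $\min\{1,\nu^p+\nu\sqrt{t/K}\}$ for losses with smoothness of order $p$, with a restriction on $t$ when $p\ge3$. Individual noise can therefore beat the central rate by a factor $\sqrt K$. With only Lipschitz gradients, however, the central rate cannot be beaten without exponential communication. The lower bounds cover all interactive protocols and rest on a strong converse for approximate differential privacy.**

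***Index Terms*—Federated Learning, Differential Privacy, Non-i.i.d. Data, Collusion, Minimax Rates, Communication Complexity**

## I. Introduction

Services in the Artificial Intelligence of Things are trained on data held by many devices. The local distributions differ, and the uplinks are often too narrow to carry the data themselves. Federated learning (FL) [2] sends the current model to the devices and averages their updates. Each participant can then use the models it receives to attack the others [3], [4]. This threat remains even if the server is trusted and the finished model never leaves it. It raises a basic question: *how accurately can a server learn from clients that must not learn about one another?*

The standard defense broadcasts one model that satisfies client-level differential privacy (DP) [5], [6]. With $K$ clients and strongly convex losses in dimension $d$, the best such model has error of order $\min\{1,\nu\}$, up to logarithms [7], where
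$$\nu=\frac{\sqrt d}{K\epsilon}.$$

The 2DP-FL mechanism of Xiong *et al.* [1] contains a different idea. Its server perturbs the model independently for each client, so that the perturbations may average out on aggregation. Theorem 4 of [1] asserts that they have no effect on the aggregate. Its proof treats $\mathbb E\|N\|$ as $\|\mathbb EN\|=0$, so the cost of this noise was left undetermined. So was the question of whether any protocol can do better.

We answer both questions. Suppose that at most $t$ clients collude, the local Hessians differ from a reference by at most $\tau$, and the losses have smoothness of order $p$. In the range stated in Theorem 6, the minimax error of the server's model is, up to logarithms,
$$\tau\cdot\min\Big\{1,\ \nu^p+\nu\sqrt{t/K}\Big\}.\tag{1}$$
For quadratic losses the term $\nu^p$ is absent. Our contributions are as follows.

- We prove that a DP view is very unlikely to confine a hidden population mean to any set of exponentially small prior measure.
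- We prove that both terms of (1) are necessary for every interactive protocol, with unlimited downlink and local computation. The term $\nu^p$ persists even with $e^{cd}$ uplink bits per client.
- We give a mechanism that attains (1) with logarithmically many rounds and $\tilde O(d)$ uplink bits per client.
- For quadratic losses without collusion, we obtain the rate $\sqrt d/(K^{3/2}\epsilon)$. The number of clients needed falls from order $d^{1/2}$ to order $d^{1/3}$, and this exponent is optimal.

Section II reviews related works and Section III gives the model. The lower bounds are proved in Section IV and the mechanism is analyzed in Section V. Section VI discusses the rates and Section VII concludes.

## II. Related Works

Inference attacks by participants were demonstrated in [3], [4], and client-level defenses with a trusted server were developed in [5], [6]. The matching lower bounds [7] assume that the output is private. Another line of work distrusts the server and privatizes the uplink [8]–[11]. Menart and Nikolov [12] bound the query complexity of optimization when the oracle's replies are private. In our problem neither the output nor the replies need to be private, so these lower bounds do not apply.

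Our privacy notion is the coalition-based DP of Beimel, Nissim and Omri [13], with the server outside every coalition. For $t=1$ it is an interactive form of marginal DP [14]. Analog secret sharing [15], DP secure multiplication [16] and multi-server private information retrieval [17] also hide an input from small coalitions. They rely on several workers evaluating the same function. Non-i.i.d. clients hold different functions, which the server does not know. To our knowledge, the minimax error in this setting has not been determined before.

Several ingredients of our proofs have earlier sources. The privacy step of Theorem 1 is the fingerprinting, or score attack, argument [18], [19]. We apply it to level sets of the posterior and combine it with Gaussian isoperimetry. Related information bounds were known for product distributions [20] and for concentrated DP [21]. Theorem 2 adapts the van Trees method for communication constraints [22]. The planted instance of Theorem 3 is in the spirit of multiparty set disjointness [23]. Our mechanism takes individual downlink noise from [1] and extrapolation in the noise variance from [24].

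## III. System Model & Problem Formulation

Client $k$ holds a loss $L^k:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $w^*$ of $L=\frac1K\sum_kL^k$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Fix an integer $p\ge1$ and $0<\tau\le\tau_0<1$. The class $\mathcal F_p$ consists of the $C^{p+1}$ losses that satisfy three assumptions.

1) **Bounded Initial Gradient.** $\|\nabla L^k(0)\|\le1$.

2) **Bounded Curvature Heterogeneity.** $\|\nabla^2L^k(w)-I\|\le\tau$ for all $w$.

3) **Smoothness of Order $p$.** $\|\nabla^jL^k(w)\|\le\tau$ for all $w$ and $3\le j\le p+1$.

After rescaling, $\mu$-strongly convex and $\beta$-smooth losses satisfy 2) with $\tau=(\beta-\mu)/(\beta+\mu)$. Thus $p=1$ is the usual smooth, strongly convex setting, and $p=2$ adds a Lipschitz Hessian. Let $\mathcal F_{\rm quad}\subset\mathcal F_p$ be the subclass of quadratic losses. No distributional relation among the clients is assumed.

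**Protocols.** At each step the server selects a client and privately sends it an arbitrary message, and the client replies with one bit. Each client replies at most $B$ times. Finally the server outputs $\hat w$. All parties may be randomized and computationally unbounded. This covers local training, client sampling, compression and correlated masks. Let $\pi_k$ be the conversation between the server and client $k$.

**Privacy.** Two laws are $(\epsilon,\delta)$-indistinguishable if the probability of every event under either law is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A protocol is *$(t,\epsilon,\delta)$-private* if the following holds for every set $S$ of at most $t$ clients: replacing the loss of one client outside $S$ leaves the law of $(\pi_k)_{k\in S}$ $(\epsilon,\delta)$-indistinguishable.

**Error.** The error of a protocol on a class $\mathcal F$ is the supremum of $(\mathbb E\|\hat w-w^*\|^2)^{1/2}$ over inputs in $\mathcal F^K$. Its square has the order of the excess loss. Let $\mathcal E(\mathcal F)$ be the infimum of the error over $(t,\epsilon,\delta)$-private protocols.

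Throughout, $0<\epsilon\le1$, $0<\delta\le K^{-3}$ and $1\le t<K$. Positive constants $c,C$ depend only on $p$ and $\tau_0$.

**TABLE I. Notations**

| Notation | Definition |
|---|---|
| $\nu$ | $\sqrt d/(K\epsilon)$ |
| $D$ | $\min\{d,K^2\epsilon^2\}$ |
| $\Lambda$ | $\log(Kd/(\tau\delta))$ |
| $\kappa$ | $1/(1-\tau_0)$ |
| $\gamma$ | Standard Gaussian measure |
| $\mathbb B(v,r)$ | Closed ball with center $v$ and radius $r$ |

Let $\Pi$ consist of the server's coins and all reply bits. It determines $\hat w$ and every $\pi_k$. We use two properties of it.

- **(F1)** Given the losses and the server's coins, the reply bits have probability $\prod_kQ_k(\pi_k\mid L^k)$. Here $Q_k$ is the probability that client $k$ gives the replies in $\pi_k$ when sent the messages in $\pi_k$.
- **(F2)** Once all coins and all losses outside $S$ are fixed, $\Pi$ takes at most $2^{|S|B}$ values. Hence $I(X;\Pi,Y)\le|S|B$ whenever $X$ and $Y$ are independent, $(X,Y)$ determines all losses, and $Y$ determines those outside $S$.

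We also use standard Gaussian estimates [26]. For $\xi\sim\gamma$, a fixed matrix $A$, and an $m\times m$ standard Gaussian matrix $E$,
$$\Pr\big(\|A\xi\|>\|A\|_F+u\|A\|\big)\le e^{-u^2/2},\quad \Pr(\|E\|>3\sqrt m)\le e^{-m/2},\quad \mathbb E\|E\|^2\le Cm.\tag{2}$$

## IV. Privacy Leakage and Its Cost in Federated Learning

### A. Privacy Leakage Analysis

A client with a short uplink can help the server only if it knows roughly where the optimum lies. A server might exploit even one well-informed client among $K$. We therefore need a leakage bound whose failure probability can be much smaller than $1/K$.

**Theorem 1:** Let $\theta,\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $z_i=\theta+\xi_i$. Let $V$ be the output of an $(\epsilon,\delta)$-DP mechanism on $z=(z_1,\dots,z_n)$. Let $\ell\ge C(1+n^2\epsilon^2)$ be an integer. Then every measurable family of sets $A_v$ with $\gamma(A_v)\le e^{-3\ell}$ satisfies
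$$\Pr(\theta\in A_V)\le2e^{-\ell}+Cn\sqrt{m/\ell}\,(\delta+e^{-m}).\tag{3}$$

*Proof:* Given $z$, the vector $\theta$ is Gaussian with covariance $I/(n+1)$. Given $V=v$, its law is a mixture of such Gaussians, so it has a smooth positive density $f_v$ with respect to $\gamma$. Differentiating under the mixture gives
$$s(v,\theta):=\nabla\log f_v(\theta)=\mathbb E\Big[\sum_i\xi_i\ \Big|\ V=v,\theta\Big].$$
Define
$$H(u)=\Pr(\log f_V(\theta)>u),\qquad \Phi(u)=\mathbb E\big[\|s(V,\theta)\|\mathbf 1\{\log f_V(\theta)>u\}\big].$$

We first bound $\Phi$ from above. Let $b(v,\theta)=\mathbf 1\{\log f_v(\theta)>u\}\,s/\|s\|$, with $b=0$ where $s=0$. Then $\Phi(u)=\sum_i\mathbb E\langle b(V,\theta),\xi_i\rangle$.

Fix $i$ and put $X=\langle b(V,\theta),\xi_i\rangle\mathbf 1\{\|\xi_i\|\le3\sqrt m\}$. Let $V'$ be the output when $z_i$ is replaced by a fresh sample from $N(\theta,I)$, and define $X'$ from $(V',\theta,\xi_i)$ in the same way. The pair $(V',\theta)$ has the law of $(V,\theta)$ and is independent of $\xi_i$. Hence
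$$\mathbb EX'_+=\mathbb EX'_-\le H(u)/\sqrt{2\pi}.$$
The laws of $X$ and $X'$ are $(\epsilon,\delta)$-indistinguishable, and both variables are bounded by $3\sqrt m$. Comparing positive and negative parts separately gives
$$\mathbb EX\le(e^\epsilon-e^{-\epsilon})H(u)/\sqrt{2\pi}+6\sqrt m\,\delta\le\epsilon H(u)+6\sqrt m\,\delta.$$
By (2) and Cauchy–Schwarz, the truncation costs at most $\sqrt m\,e^{-m}$. Therefore
$$\Phi(u)\le n\epsilon H(u)+\beta,\qquad\beta:=6n\sqrt m\,(\delta+e^{-m}).\tag{4}$$

We next bound $\Phi$ from below. The Gaussian isoperimetric inequality [25] implies that a set of measure $a\le1/2$ has Gaussian perimeter at least $c_0a\sqrt{\log(1/a)}$. Let $u\ge1$. By the coarea formula, every locally Lipschitz $\varphi\ge0$ with $\gamma(\varphi>0)\le e^{-u}$ then satisfies
$$\int\|\nabla\varphi\|\,d\gamma\ge c_0\sqrt u\int\varphi\,d\gamma.$$
Markov's inequality allows the choice $\varphi=(f_v-e^u)_+$. This function is at least $f_v/2$ where $\log f_v>u+1$. Averaging over $V$ yields
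$$\Phi(u)\ge\tfrac12c_0\sqrt u\,H(u+1).\tag{5}$$

For $u\ge\ell$, the hypothesis on $\ell$ together with (4) and (5) gives $H(u+1)\le H(u)/e+C\beta/\sqrt\ell$. Iterating $\ell$ times gives $H(2\ell)\le e^{-\ell}+C\beta/\sqrt\ell$. Finally,
$$\Pr(\theta\in A_V)\le H(2\ell)+e^{2\ell}\sup_v\gamma(A_v),$$
which proves (3). ■

Both lower bounds below assume $K\ge C$ and $D\ge C\log K$, and they share a construction. Let $\alpha$ be a small constant, chosen before the constant $C$ in these two conditions. Put $n=\lfloor\alpha\sqrt D/\epsilon\rfloor$, so that
$$n\ge\alpha^{-2},\qquad n^2\epsilon^2\le\alpha^2D,\qquad \tfrac\alpha2\min\{1,\nu\}\le n/K\le\alpha\min\{1,\nu\}.\tag{6}$$

Draw $\theta$ and $z$ as in Theorem 1, in a dimension $m<d$ specified below. The first $n$ clients are *sources*. Source $i$ holds $\frac12\|w-(a_i,0)\|^2$, where $a_i$ is the projection of $z_i/(3\sqrt m)$ onto the unit ball. Except with probability $ne^{-m/2}$, all $\|z_i\|\le3\sqrt m$. In that case
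$$\bar a:=\frac1K\sum_{i\le n}a_i=\frac n{3K}\,v,\qquad v:=\frac{\theta+\bar\xi}{\sqrt m},\qquad\bar\xi:=\frac1n\sum_i\xi_i.\tag{7}$$
The sources determine where the optimum lies. Other clients will hold the information needed at that location.

### B. Cost of Heterogeneous Curvature

**Theorem 2:** If $K\ge C$, $D\ge C\log K$ and $tB\le c\,dD$, then
$$\mathcal E(\mathcal F_{\rm quad})\ge c\,\tau\min\{1,\nu\sqrt{t/K}\}.$$

*Proof:* Privacy against $t$ clients implies privacy against fewer. At the cost of a constant factor we may therefore assume $t\le\alpha^2K/4$. Put
$$m=\lfloor d/2\rfloor,\quad J=\lfloor K/(2t)\rfloor\ge\alpha^{-2},\quad\omega=Jt/K\in[\tfrac14,\tfrac12],\quad\lambda=\tau/2.$$
Write $w=(x,y)\in\mathbb R^m\times\mathbb R^m$. If $d$ is odd, every loss also contains the term $w_d^2/2$, which we ignore. Fix a private protocol with error $e_0$. Constants in Steps 1–4 do not depend on $\alpha$.

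*Step 1: The instance.* Let $T,E_1,\dots,E_J$ be independent $m\times m$ standard Gaussian matrices, independent of $(\theta,z)$. Set $A_g=(T+E_g)/(6\sqrt m)$ if this matrix has norm at most 1, and $A_g=0$ otherwise. Form $J$ disjoint groups of $t$ non-source clients. Every client in group $g$ holds
$$\tfrac12\|w\|^2-\lambda\langle y,A_gx\rangle+\tfrac12\omega\lambda^2\|A_gx\|^2.$$
The remaining clients hold $\frac12\|w\|^2$. All losses lie in $\mathcal F_{\rm quad}$, because $\lambda+\omega\lambda^2\le\tau$.

Let $\bar A$ and $\bar E$ denote averages over the groups, and let $\Sigma=\frac1J\sum_g(A_g-\bar A)^\top(A_g-\bar A)$. Up to an additive constant,
$$L=\tfrac12\|x-\bar a\|^2+\tfrac12\|y-\omega\lambda\bar Ax\|^2+\tfrac12\omega^2\lambda^2x^\top\Sigma x.$$
Thus $x^*=(I+\omega^2\lambda^2\Sigma)^{-1}\bar a$ and $y^*=\omega\lambda\bar Ax^*$.

*Step 2: An accurate model estimates $Tv$.* Let $\Omega$ be the event that $\|T\|$, all $\|E_g\|$ and all $\|z_i\|$ are at most $3\sqrt m$. It fails with probability at most $2Ke^{-m/2}$. On $\Omega$ we have $\Sigma=I/36+\Delta$, where
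$$\Delta=\frac1{36m}\Big[\frac1J\sum_g(E_g^\top E_g-mI)-\bar E^\top\bar E\Big].$$
For a fixed unit vector $e$, $\mathbb E\|(E_g^\top E_g-mI)e\|^2=m(m+1)$. Also, $\sqrt J\bar E$ is standard Gaussian and $1\le\mathbb E\|v\|^2\le2$. It follows that $\mathbb E\|\Delta v\|^2\le C/J$ and $\mathbb E\|\bar Ev\|^2\le2m/J$.

Put $b=(1+\omega^2\lambda^2/36)^{-1}$ and $\chi=\omega\lambda bn/(18K\sqrt m)$. On $\Omega$,
$$(I+\omega^2\lambda^2\Sigma)(x^*-b\bar a)=-b\omega^2\lambda^2\Delta\bar a,$$
so $\|x^*-b\bar a\|\le\|\Delta\bar a\|$. With (7), this gives
$$\|y^*/\chi-Tv\|\le\|\bar Ev\|+C\sqrt m\,\|\Delta v\|.$$
Let $\hat\psi$ be the projection of $\hat y/\chi$ onto $\mathbb B(0,9\sqrt m)$, a ball that contains $Tv$ on $\Omega$. By Cauchy–Schwarz, the complement of $\Omega$ contributes at most $Cm\sqrt K e^{-m/4}\le m/J$ to the squared error. Hence
$$\mathbb E\|\hat\psi-Tv\|^2\le2e_0^2/\chi^2+C_0m/J\tag{8}$$
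for an absolute constant $C_0$.

*Step 3: A van Trees inequality.* Let $\mathcal G=\sigma(\Pi,T,\theta,z)$ and $s_g=\mathbb E[E_g\mid\mathcal G]$. By (F1), the matrices $E_g$ are conditionally independent given $\mathcal G$. Moreover, $s_g$ is a function of $T$ and the conversations of group $g$ alone.

The matrix $W=\sum_gE_g-T$ is uncorrelated with every $T+E_g$. By Gaussianity it is independent of all the losses, of $v$ and of $\hat\psi$ jointly. Consequently
$$m\le\mathbb E\|Tv\|^2=\mathbb E\langle\hat\psi-Tv,Wv\rangle=\mathbb E\Big\langle\hat\psi-Tv,\Big(\sum_gs_g-T\Big)v\Big\rangle.$$
For $g\ne h$, conditional independence gives $\mathbb E\langle s_gv,s_hv\rangle=\mathbb E\langle E_gv,E_hv\rangle=0$. Likewise $\mathbb E\langle s_gv,Tv\rangle=0$. Cauchy–Schwarz now yields
$$\mathbb E\|\hat\psi-Tv\|^2\ge\frac{m^2}{2m+\sum_g\mathbb E\|s_gv\|^2}.\tag{9}$$

*Step 4: Communication and privacy bound the denominator.* A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\gamma$. By (F2), therefore, $\mathbb E\|s_g\|_F^2\le2tB$. Jensen's inequality gives $\mathbb E\|s_g\|^2\le Cm$ and
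$$\mathbb E\|s_g\bar\xi\|^2\le\mathbb E\|E_g\bar\xi\|^2=m^2/n.$$

Conditionally on $T$, the conversations of group $g$ form an $(\epsilon,\delta)$-DP mechanism on $z$. Apply Theorem 1 with $\ell=\lceil C(\alpha^2D+m/K)\rceil$ and the set
$$\mathcal A=\{u:\|s_gu\|>\|s_g\|_F+\sqrt{6\ell}\,\|s_g\|\}.$$
By (2), $\gamma(\mathcal A)\le e^{-3\ell}$. Since $\ell\ge\log K$, $m/\ell\le K$ and $\delta\le K^{-3}$, we obtain $\Pr(\theta\in\mathcal A)\le C/K$.

The event $\{\theta\in\mathcal A\}$ belongs to $\mathcal G$. Applying Jensen's inequality and splitting at $\|E_g\theta\|=9m$ gives
$$\mathbb E\big[\|s_g\theta\|^2\mathbf 1\{\theta\in\mathcal A\}\big]\le81m^2\Pr(\theta\in\mathcal A)+Cm^2e^{-m/4}\le Cm^2/K.$$
Thus $\mathbb E\|s_g\theta\|^2\le C(tB+\ell m+m^2/K)$. Take $c$ small enough that $tB\le\alpha^2mD$. Then
$$\mathbb E\|s_gv\|^2\le Cm\big(\alpha^2D/m+1/n\big).$$

*Step 5: Conclusion.* By (9),
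$$\mathbb E\|\hat\psi-Tv\|^2\ge\frac m{J\eta},\qquad\eta:=\frac2J+C\Big(\frac{\alpha^2D}m+\frac1n\Big)\le C'\alpha^2.$$
Fix $\alpha$ so that $1/\eta\ge2C_0$. Then (8) gives
$$e_0^2\ge\frac{\chi^2m}{4J\eta}\ge\frac{c\,\tau^2(n/K)^2}{J\eta}.$$
If $\nu\le1$, then $n/K\ge c\nu$ and $J\eta\le CK/t$. If $\nu>1$, then $n/K\ge c$ and $J\eta\le C(1+K/(t\nu^2))$. Both cases give the claim. ■

Theorem 2 shows that no correlation among the downlink noises can make them cancel for all non-i.i.d. clients. For $t=1$, the factor $K^{-1/2}$ gained by plain averaging is already optimal.

### C. Cost of Limited Smoothness

**Theorem 3:** If $K\ge C$, $D\ge C\log K$ and $B\le e^{cd}$, then for every $t\ge1$,
$$\mathcal E(\mathcal F_p)\ge c\,\tau\min\{1,\nu\}^p.$$

*Proof:* Put $m=d-1$, $w=(x,y)\in\mathbb R^m\times\mathbb R$ and $r=n/(3K)$. We hide one relevant bump among exponentially many decoys.

*Step 1: The instance.* Fix a smooth function $\zeta$ equal to 1 on $[0,1/64]$ and to 0 on $[1/16,\infty)$. Let $\varphi(w)=y\,\zeta(\|w\|^2)$. Its derivatives up to order $p+1$ are bounded independently of $d$. For $u\in\mathbb R^m$ define
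$$o(u)=(ru/\sqrt m,\,0),\qquad h_u(w)=a\tau r^{p+1}\varphi\big((w-o(u))/r\big).$$
Choose the constant $a\le1/32$ so that $\|\nabla^jh_u\|\le\tau r^{p+1-j}\le\tau$ for $1\le j\le p+1$.

Each non-source client $k$ has a list $X_k$ of $M=\lceil e^{m/4}\rceil$ vectors. Call an entry *isolated* if every other entry of the list is at distance more than $\sqrt m/2$ from it. The client holds
$$L^k(w)=\tfrac12\|w\|^2-\sum_{u\text{ isolated in }X_k}h_u(w).$$
These bumps have disjoint supports, so $L^k\in\mathcal F_p$.

Under hypothesis $\mathsf H_0$, all entries are independent draws from $\gamma$, independent of $(\theta,z)$. Under $\mathsf H_1$, one independently and uniformly chosen entry of each list is then replaced by $\theta$.

*Step 2: The optima differ.* A Gaussian entry lies within $\sqrt m/2$ of $\theta$ with probability $\Pr(\chi^2_m\le m/8)\le e^{-m/2}$. For small $\alpha$, the following therefore hold together with probability at least $0.99$:

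- no originally drawn entry lies within $\sqrt m/2$ of $\theta$;
- identity (7) holds;
- $\|\bar\xi\|\le\sqrt m/16$.

On this event $(\bar a,0)\in\mathbb B(o(\theta),r/16)$, and no decoy bump meets $\mathbb B(o(\theta),r/8)$. Under $\mathsf H_0$ it follows that $y^*=0$. Under $\mathsf H_1$, on the latter ball,
$$L(w)=\tfrac12\|w-(\bar a,0)\|^2-y_1y+\text{const},\qquad y_1=(1-n/K)\,a\tau r^p.$$
The stationary point $(\bar a,y_1)$ is inside that ball, so $y^*=y_1$.

*Step 3: The transcripts are close.* Under $\mathsf H_0$, by (F1), the posterior law $\mu_k$ of $X_k$ given $(\Pi,\theta,z)$ is proportional to $Q_k(\pi_k\mid X_k)\,\gamma^{\otimes M}$. The average of its $M$ marginals has the following density with respect to $\gamma$:
$$g_k(u)=\frac1M\sum_{j=1}^M\frac{\mathbb E[Q_k(\pi_k\mid X)\mid X_j=u]}{\mathbb E\,Q_k(\pi_k\mid X)}.$$
Here $X\sim\gamma^{\otimes M}$ and $\pi_k$ is held fixed, so $g_k$ depends only on $\pi_k$. Under both hypotheses the lists are independent given $(\theta,z)$. Hence (F1) gives, for every event $F$ determined by $\Pi$,
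$$\Pr\nolimits_1(F)\ge\mathbb E_0\Big[\mathbf 1_F\prod_{k>n}g_k(\theta)\Big].\tag{10}$$

By (F2), $\mathbb E_0\,\mathrm{KL}(\mu_k\|\gamma^{\otimes M})\le B$. Except with probability $1/(100K)$, this relative entropy is at most $100KB$. Superadditivity over coordinates and convexity then give $\mathrm{KL}(g_k\gamma\|\gamma)\le100KB/M$. By Pinsker's inequality, the set $\mathcal A_k=\{g_k<1-1/(10K)\}$ satisfies
$$\gamma(\mathcal A_k)\le10K\sqrt{50KB/M}\le e^{-m/10},$$
provided $B\le e^{m/100}$.

Under $\mathsf H_0$, the conversation $\pi_k$ is an $(\epsilon,\delta)$-DP mechanism on $z$. Apply Theorem 1 with $\ell=\lfloor m/30\rfloor$, which (6) permits for small $\alpha$. In doing so, replace $\mathcal A_k$ by the empty set when its measure exceeds $e^{-m/10}$. We obtain
$$\Pr\nolimits_0(\theta\in\mathcal A_k)\le\frac1{100K}+2e^{-\ell}+CK(\delta+e^{-m})\le\frac1{50K}.$$
By a union bound, the product in (10) is at least $0.9$ with probability at least $0.98$. Thus
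$$\Pr\nolimits_1(F)\ge0.9\big(\Pr\nolimits_0(F)-0.02\big).\tag{11}$$

*Step 4: Conclusion.* Suppose the error is at most $y_1/10$, and let $F=\{\hat y<y_1/2\}$. Step 2 and Markov's inequality give $\Pr_0(F)\ge0.95$ and $\Pr_1(F)\le0.05$. This contradicts (11). By (6), $y_1\ge c\,\tau\min\{1,\nu\}^p$. ■

## V. Anchored Individual-Noise Federated Learning (AIN-FL)

The lower bounds suggest a two-stage mechanism. The server first broadcasts a private anchor at distance about $\nu$ from $w^*$, and each client expands its gradient around it. The server then refines a hidden model, showing each client only individually noised copies.

Let $G_k(w)=w-\nabla L^k(w)$ be one local gradient step, and let $\bar G=\frac1K\sum_kG_k$. The map $\bar G$ is a $\tau$-contraction with fixed point $w^*$. Moreover,
$$\|w^*\|\le\kappa,\qquad\|w^*-\bar G(0)\|\le\tau\kappa,\qquad\|G_k\|\le\kappa\ \text{ on }\mathbb B(0,\kappa).\tag{12}$$

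Choose a large constant $C_1$ and then a large constant $C_2$, and set
$$R=\lceil C_1\Lambda\rceil,\qquad\sigma=\frac{C_2\Lambda^{3/2}}{K\epsilon},\qquad\rho=\sigma\sqrt d=C_2\Lambda^{3/2}\nu.$$
Let $q=\lceil p/2\rceil$ and $c_i=(-1)^{i-1}\binom qi$ for $1\le i\le q$, so that $\sum_ic_i=1$. Define $r_*>0$ by $2^q(e^{2r_*}-1)=(1-\tau_0)/2$. For quadratic losses the mechanism is run with $p=2$. All vectors $Z$ below are independent standard Gaussians.

> **Algorithm 1: AIN-FL**
>
> 1. Set $v_0=0$. For $r=0,\dots,R-1$, broadcast $v_r$, collect $G_k(v_r)$, and let $v_{r+1}$ be the projection of $\bar G(v_r)+\sigma Z_r$ onto $\mathbb B(0,\kappa)$.
> 2. Broadcast the anchor $v=v_R$. Let $P_k$ be the Taylor polynomial of $G_k$ at $v$ of degree $p-1$. Let $\mathcal W=\mathbb R^d$ if $p\le2$, and $\mathcal W=\mathbb B(v,r_*)$ otherwise.
> 3. Set $w_0=v$. For $r=0,\dots,R-1$:
>    - send client $k$ the copies $x_{k,r,i}=w_r+\sigma\sqrt{it}\,Z_{k,r,i}$ for $1\le i\le q$;
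>    - collect $Y_{k,r}=\sum_ic_iP_k(x_{k,r,i})$;
>    - let $w_{r+1}$ be the projection of $\frac1K\sum_kY_{k,r}$ onto $\mathcal W$.
> 4. Output the projection of $w_R$ onto $\mathbb B(\bar G(0),\tau\kappa)$.
>
> *Early exits.* If $\rho\sqrt{t/K}>1$, only collect $G_k(0)$ and output $\bar G(0)$. Otherwise, if $t>K/(4\kappa^2)$, collect $G_k(v)$ after line 2 and output $\bar G(v)$.

For quadratic losses $P_k=G_k$, and line 3 is the downlink step of 2DP-FL [1] with full gradients. Theorems 4 and 5 assume
$$d\ge C\Lambda,\qquad\text{and either }p\le2\text{ or }t\rho^2\le c.\tag{13}$$

Both proofs use the following observation for $p\ge3$. Assumption 3) gives $\|\nabla P_k(x)-\nabla G_k(v)\|\le\tau(e^{\|x-v\|}-1)$. Hence, whenever all $\|n_i\|\le r_*$,
$$w\mapsto\sum_ic_iP_k(w+n_i)\ \text{ is bounded by }C\text{ and }\tau'\text{-Lipschitz on }\mathcal W,\tag{14}$$
where $\tau'=\tau(3-\tau_0)/2\le\min\{2\tau,(1+\tau_0)/2\}$.

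**Theorem 4:** Under (13), AIN-FL with exact replies is $(t,\epsilon,\delta/2)$-private.

*Proof:* Fix a coalition $S$ and two inputs that differ at a client $j\notin S$. The replies of $S$ are functions of the messages it receives, so we consider only those messages.

We use Gaussian composition [21] in the following form. Suppose that in each of $R$ adaptive rounds, given the same history, the two output laws are Gaussian with equal covariance and means at Mahalanobis distance at most $a$. Then the full outputs are $\big(Ra^2/2+a\sqrt{2R\log(1/\delta')},\,\delta'\big)$-indistinguishable.

In line 1, (12) gives $a\le2\kappa/(K\sigma)$. The broadcasts are therefore $(\epsilon/2,\delta/4)$-indistinguishable, which also settles the early exits. It remains to prove the same guarantee for line 3, for each fixed anchor $v\in\mathbb B(0,\kappa)$.

*Case 1: $p\ge3$.* Condition on the noise sent to clients outside $S$. Except with probability $KRq\,e^{-d/2}\le\delta/8$, all these noise vectors have norm at most $2\rho\sqrt{qt}\le r_*$.

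Given the earlier messages to $S$, the hidden iterates $w_r,w_r'$ under the two inputs are now deterministic. The replies of $S$ agree under both inputs, so (14) gives
$$\|w_{r+1}-w'_{r+1}\|\le\tau'\|w_r-w_r'\|+C/K.$$
Thus $\|w_r-w_r'\|\le C/K$ for all $r$. The messages to $S$ in one round have squared Mahalanobis distance
$$\sum_{k\in S}\sum_{i\le q}\frac{\|w_r-w'_r\|^2}{it\sigma^2}\le\frac C{K^2\sigma^2}.$$
Composition with $\delta'=\delta/8$ finishes this case.

*Case 2: $p\le2$.* Here $\rho\sqrt t$ may be large, so individual replies need not be bounded. We use instead that the whole view is Gaussian.

Write $P_k(x)=G_k(v)+M_k(x-v)$ with $\|M_k\|\le\tau$, and let $\bar M=\frac1K\sum_kM_k$. Stack the $R$ rounds into vectors in $\mathbb R^{Rd}$, with $M_k$ acting on each round. Let $b$ consist of $R$ copies of $\bar G(v)-v$. Solving the linear recursion shows that the messages to client $k$, centered at $v$ and divided by $\sigma\sqrt t$, are
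$$X_k=Z_k+\frac{\Gamma b}{\sigma\sqrt t}+\frac1K\Gamma\sum_{l=1}^KM_lZ_l,\qquad\Gamma=\sum_{i=1}^{R-1}N^i\otimes\bar M^{i-1}.$$
Here $N$ is the shift by one round. We have $\|\Gamma\|\le\kappa$ and $\|b\|\le2\kappa\sqrt R$. Changing client $j$ changes $\Gamma$ by at most $2\kappa^2/K$ and $b$ by at most $2\kappa\sqrt R/K$. So the mean of $(X_k)_{k\in S}$ changes by at most $C\sqrt R/(K\sigma)$.

The $(k,k')$ block of its covariance is
$$\mathbf 1\{k=k'\}I+\frac{\Gamma M_{k'}+M_k^\top\Gamma^\top}K+\frac1{K^2}\Gamma\Big(\sum_lM_lM_l^\top\Big)\Gamma^\top.$$
Since $j\notin S$, each block changes by at most $C/K^2$ in operator norm. The covariance therefore changes by at most $Ct\sqrt{Rd}/K^2$ in Frobenius norm.

The centered view is the image of $(Z_l)_{l\le K}$ under a coordinate projection plus a map of norm at most $\kappa\sqrt{t/K}\le1/2$. Both covariances are thus at least $I/4$. After whitening, the two laws are $N(0,I)$ and $N(\mu,(I+H)^{-1})$. Using $\rho t/K\le1$, we obtain
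$$\|\mu\|+\|H\|_F\le\frac{C\epsilon}{C_2\Lambda},$$
where $C$ does not depend on $C_2$. At $Z\sim N(0,I)$, the log-likelihood ratio equals
$$\tfrac12(Z^\top HZ-\operatorname{tr}H)-\mu^\top(I+H)Z+O(\|H\|_F^2+\|\mu\|^2).$$
By the Hanson–Wright inequality [26] and the Gaussian tail bound, it is at most $C\Lambda(\|H\|_F+\|\mu\|)\le\epsilon/2$, except with probability $\delta/4$. The same argument applies with the inputs exchanged. ■

**Theorem 5:** Under (13), AIN-FL has a $(t,\epsilon,\delta)$-private implementation with $Cd\Lambda^2$ uplink bits per client. Its error on $\mathcal F_p$ is at most
$$C\tau\min\{1,\ \rho^p+\rho\sqrt{t/K}\}.\tag{15}$$
On $\mathcal F_{\rm quad}$ the term $\rho^p$ is absent.

*Proof:* First take exact replies. By (12) the error never exceeds $2\tau\kappa$. This gives the first term of the minimum and settles the first early exit.

Except with probability $Re^{-d/2}\le K^{-3}$, all $\|Z_r\|\le2\sqrt d$ in line 1. Contraction then gives
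$$\|v-w^*\|\le\tau_0^R\kappa+2\kappa\rho\le3\kappa\rho.$$
Since $\rho\ge1/K$, the exceptional event contributes at most $C\tau^2\rho^2/K$ to the squared error. Fix an anchor that satisfies the displayed bound. In the second early exit the error is at most $3\kappa\tau\rho\le C\tau\rho\sqrt{t/K}$. Otherwise $w^*\in\mathcal W$ by (13), and each $P_k$ is $\tau'$-Lipschitz on $\mathcal W$.

The function $s\mapsto\mathbb EP_k(w+\sigma\sqrt{st}\,Z)$ is a polynomial of degree at most $q-1$. Its $q$-th finite difference vanishes, so
$$\mathbb E[Y_{k,r}\mid w_r]=P_k(w_r).$$
For $w\in\mathcal W$ and $p\ge2$, we have $\|P_k(w+n)-P_k(w)\|\le C\tau\|n\|(1+\|n\|)^{p-2}$. For $p=1$ this difference is zero. By (13), each reply therefore has conditional variance at most $C\tau^2t\rho^2$. The replies are conditionally independent, so their average has variance at most $C\tau^2\rho^2t/K$.

Taylor's theorem gives $\|P_k(w^*)-G_k(w^*)\|\le\tau(3\kappa\rho)^p$, and this remainder vanishes for quadratic losses. With $e_r=(\mathbb E\|w_r-w^*\|^2)^{1/2}$, we conclude that
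$$e_{r+1}\le\tau'e_r+C\tau\rho^p+C\tau\rho\sqrt{t/K}.$$
The choice of $R$ gives $(\tau')^Re_0\le C\tau\rho/K$, and (15) follows.

Now we make the replies finite. Except with probability $\delta/20$, all Gaussian vectors in the run have norm at most $2\sqrt d$. Every exact reply then has norm at most $C(1+\rho\sqrt t)\le C\sqrt K$, by (12), (14) and, for $p\le2$, the affine recursion. In the early exits the bound is $\kappa$. Let each client clip its reply to this range and round it to Euclidean accuracy $\Delta_0=c\,\tau\delta/(Kd)^3$. This takes $O(d\Lambda)$ bits per reply and $O(d\Lambda^2)$ bits in total.

Couple the exact and rounded runs. While their downlink messages agree and no clipping occurs, their latest aggregates differ by at most $\Delta_0$. The next messages add Gaussian noise of standard deviation at least $\sigma\ge1/K$. They can thus be coupled to agree except with probability $\sqrt{Kq}\,\Delta_0/\sigma$.

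Summing over rounds, the downlink transcripts agree and the outputs differ by at most $3\Delta_0$, except with probability $\delta/10$. This adds at most $(1+e^\epsilon)\delta/10<\delta/2$ to the privacy parameter. It adds at most $C\tau K^{-3/2}$ to the error, which is absorbed in (15). ■

Combining the two sides gives our main result.

**Theorem 6:** Suppose $Cd\Lambda^2\le B\le c\,dD/t$. Then
$$c\,\tau\min\{1,\nu\sqrt{t/K}\}\le\mathcal E(\mathcal F_{\rm quad})\le C\Lambda^{3/2}\,\tau\min\{1,\nu\sqrt{t/K}\}.$$
If in addition $p\le2$, or $t=1$, or $t\nu^2\le c/\Lambda^3$, then
$$c\,\tau\min\{1,\nu^p+\nu\sqrt{t/K}\}\le\mathcal E(\mathcal F_p)\le C\Lambda^{3p/2}\,\tau\min\{1,\nu^p+\nu\sqrt{t/K}\}.$$

*Proof:* The range of $B$ forces $D\ge Ct\Lambda^2$. Hence $K\ge C$, $D\ge C\log K$, $d\ge C\Lambda$ and $B\le e^{cd}$. The lower bounds follow from Theorems 2 and 3, since $\mathcal F_{\rm quad}\subset\mathcal F_p$.

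Theorem 5 gives the upper bounds, except when $p\ge3$, $t=1$ and $\nu^2>c/\Lambda^3$. In that case a rounded version of $\bar G(0)$ has error $O(\tau)$ and sends the clients nothing that depends on the data. This is within the stated bound. ■

## VI. Impact of $K$, $t$ and $p$

Table II lists the optimal errors for $\nu\le1$ and $B=\tilde O(d)$, in the range of Theorem 6. Its first row covers the usual broadcast of a single private model.

**TABLE II. Minimax error divided by $\tau$, up to logarithms**

| Coalition size | Losses | Error | Value at $\epsilon=1$, $d=K^{3/2}$ |
|---|---|---|---|
| $K-1$ | any of our classes | $\nu$ | $K^{-1/4}$ |
| $1$ | $\mathcal F_1$ | $\nu$ | $K^{-1/4}$ |
| $1$ | $\mathcal F_2$ | $\nu^2+\nu/\sqrt K$ | $K^{-1/2}$ |
| $1$ | $\mathcal F_3$ | $\nu^3+\nu/\sqrt K$ | $K^{-3/4}$ |
| $1$ | $\mathcal F_{\rm quad}$ | $\nu/\sqrt K$ | $K^{-3/4}$ |

*Impact of $K$ and $t$.* For quadratic losses, a small relative error $\eta$ is attainable exactly when $K\gtrsim(dt/(\epsilon^2\eta^2))^{1/3}$, up to logarithms. Privacy against all other clients together requires $K\gtrsim\sqrt d/(\epsilon\eta)$. Individual noise thus permits learning in dimensions where a private broadcast has no worst-case advantage over a single averaging step.

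*Impact of $p$.* The analysis in [1] assumes Lipschitz gradients and strong convexity, with no higher smoothness. Theorem 3 shows that such assumptions cannot yield an improvement over the rate $\nu$. For these losses the central-DP exponent of [7] holds even when the model is never released and no clients collude.

*Scope.* The output $\hat w$ is not itself private, and releasing it to the clients would bring back the lower bound of [7]. Coalitions are fixed in advance and follow the protocol. The lower bounds are information-theoretic and do not apply to computationally secure encryption. Constants depend on $p$ and on the condition number. For $p\ge3$ and $t\ge K\nu^2$, running the mechanism with $p=2$ is already optimal. For $p\ge3$ and $\nu^{-2}\lesssim t\lesssim K\nu^2$, up to logarithms, our bounds leave a gap between $\nu^p+\nu\sqrt{t/K}$ and $\nu^2$.

## VII. Conclusion

We have determined, up to logarithms and in the range of Theorem 6, the accuracy of FL when non-i.i.d. clients must be protected from one another. Individual downlink noise has a nonzero cost. That cost can nevertheless be smaller than the cost of a private broadcast by a factor $\sqrt{K/t}$, and no interactive protocol with the same uplink budget does better. The smoothness of the local losses decides how much of this gain can be realized.
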